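# The speed of the strong converse in discriminating locally excited quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two quantum states are discriminated from $n$ copies with a type II error exponent above their relative entropy, the optimal success probability $\gamma_n$ decays exponentially as soon as one sandwiched Rényi divergence of order $\alpha>1$ is finite. We show that relativistic locality excludes this. In an additive Haag–Kastler theory, if a normal state differs from the vacuum on a bounded connected region but agrees with it on some open subregion, then $\sum_n n^{-2}\log(1/\gamma_n)<\infty$. In particular, all its sandwiched Rényi divergences of order $\alpha>1$ are infinite, and its Reeh–Schlieder approximation from outside the region has superpolynomial cost. The summability condition is sharp, among increasing concave speeds, in every nontrivial such theory.

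For a finite-energy excitation created by a bounded operator in the interior of the region, we determine $\log\gamma_n$ up to constant factors from the energy distribution alone. This rests on a single-copy formula for the order of $\log\gamma_n$. The formula holds for all pairs of normal states with finite relative entropy and no finite sandwiched divergence of order $\alpha>1$, the case left open by Mosonyi.

The same threshold governs a finite-time version of Petz's sufficiency theorem. For faithful states, a subalgebra containing $\rho^{it}\sigma^{-it}$ for $|t|\le\tau$ is sufficient whenever the above series diverges, and it always retains the fraction $\tanh(\pi\tau)$ of the relative entropy. Both statements are optimal, already for density operators.

## I. Introduction

Suppose that $n$ copies of a quantum system are all in the state $\rho$ or all in the state $\sigma$, and that the observables available on one copy form a von Neumann algebra $\mathcal M$. A decision rule is a test $T\in\mathcal M^{\otimes n}$, $0\le T\le \mathbf 1$, which represents the acceptance of $\rho$. If the type II error must decay with exponent $r>0$, the best type I success probability is

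$$\gamma_n(r):=\sup\{\rho^{\otimes n}(T):\ \sigma^{\otimes n}(T)\le e^{-nr}\}.$$

The strong converse says that $\gamma_n(r)\to0$ when $r$ exceeds the relative entropy $D(\rho\|\sigma)$. Mosonyi and Ogawa [21] expressed the exponent of this decay through the sandwiched Rényi divergences $D^*_\alpha$, $\alpha>1$. Mosonyi [20] extended their formula to infinite-dimensional density operators, and it was later extended to von Neumann algebras [10, 15].

In infinite dimension it can happen that

$$D(\rho\|\sigma)<\infty,\qquad D^*_\alpha(\rho\|\sigma)=\infty\quad\text{for all }\alpha>1.\tag{1}$$

The exponent is then zero. Mosonyi gave a commuting example and asked how $\gamma_n(r)$ behaves in this case [20]. It is now known that $\gamma_n(r)$ still tends to zero; see, e.g., [8].

We show that in relativistic quantum field theory the second half of (1) is forced by locality, and we find the exact limit that locality puts on the speed of the strong converse. Let $\mathcal M$ be the algebra of a bounded connected region in an additive theory, and let $\sigma$ be the vacuum. If a normal state $\rho\ne\sigma$ agrees with $\sigma$ on an open subregion, however small, then

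$$\sum_{n\ge1}\frac{-\log\gamma_n(r)}{n^2}<\infty\qquad\text{for every }r>0\tag{2}$$

(Theorem IV.1). Conversely, let $w$ be increasing and concave with $\sum_n w(n)/n^2<\infty$. Then every nontrivial theory has a local unitary excitation with $\gamma_n(r)\le e^{-c_rw(n)}$ for all $r>D(\rho\|\sigma)$ and large $n$ (Theorem IV.4). Thus the decay can be as fast as $e^{-cn/\log^2n}$, but never as fast as $e^{-cn/\log n}$.

Now let $\rho$ be given by a non-vacuum vector $\Psi$ of finite energy, created from the vacuum by a bounded operator in the interior of the region. In this case we identify the speed itself. For every $r>D(\rho\|\sigma)$,

$$-\log\gamma_n(r)\asymp \inf_{1\le x\le n}\ \frac nx\,\log\Big(e+\frac1{x\,\mathbb P_\Psi(H>x)}\Big),\tag{3}$$

where $H$ is the Hamiltonian (Theorem IV.2). The region and the rate $r$ affect only the implied constants. Behind (3) is a formula of the same shape for every pair satisfying (1), with no regularity assumption (Theorem III.4). It answers Mosonyi's question up to constant factors in $\log\gamma_n(r)$.

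The mechanism also operates outside field theory. By Petz's theorem [24], a subalgebra $\mathcal M$ is sufficient for two faithful states exactly when it contains $\rho^{it}\sigma^{-it}$ for all real $t$. Suppose that this is known only for $|t|\le\tau$. We prove that either $\mathcal M$ is sufficient or (2) holds, and that in both cases

$$D(\rho|_{\mathcal M}\|\sigma|_{\mathcal M})\ge\tanh(\pi\tau)\,D(\rho\|\sigma).\tag{4}$$

The threshold (2) and the constant in (4) are both optimal for density operators (Theorems V.1 and V.2).

Sandwiched Rényi divergences in field theory were studied in [17, 19]. Moosa, Rath and Su [19] observed that for Euclidean operator insertions on a Rindler wedge they are finite only if the insertion angle is large enough. Our results use no model and no geometric action of the modular group. The closest relative of our upper bound on the success probability is Longo's bound on the relative entropy by the mean energy [18], which builds on [4]. For the lower bound we use Fredenhagen's idea of continuing a correlation function through the interval on which a commutator vanishes [6]. The closest predecessor of (4) known to us is Hollands' comparison of the two relative entropies for a unitary excitation whose modular orbit stays in $\mathcal M$ for a long time [11]; see also [7]. The convergence condition in (2) comes from the classical theorems of Beurling [16] and Ingham [12].

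Section II contains the tools from harmonic analysis. In Section III we determine the speed under (1), and compare the optimal test with the measurement of a self-adjoint operator. Section IV treats quantum fields, and Section V treats sufficiency.

## II. Preliminaries

All states are normal, logarithms are natural, and inner products are linear in the second variable. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$. For a self-adjoint $K$ and a unit vector $\Psi$, we set $\mathbb P_\Psi(K>x):=\|1_{(x,\infty)}(K)\Psi\|^2$. We use repeatedly that, for non-negative numbers,

$$p\le\sqrt{pq}+s\quad\Longrightarrow\quad p\le q+2s.\tag{5}$$

A *tail function* is a decreasing function $F:[0,\infty)\to[0,1]$. We define

$$\mathcal I(F):=\int_1^\infty\frac{-\log F(x)}{x^2}\,dx,\qquad G_F(x):=\log\Big(e+\frac1{xF(x)}\Big),\qquad \Lambda_n(F):=n\inf_{1\le x\le n}\frac{G_F(x)}x .$$

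We write $F_1\preceq F_2$ if there are $a\in(0,1]$ and $C\ge1$ with $F_1(x)\le C\,(F_2(ax)+e^{-ax})$ for all $x$. It suffices to check this for large $x$. The relation is transitive, and $F_1\approx F_2$ means that it holds in both directions.

A function $w$ on $[0,\infty)$ is *admissible* if it is increasing and concave, $w(x)\ge\sqrt x$, and $\int_1^\infty w(x)x^{-2}dx<\infty$. Such a $w$ is subadditive, and $w(x)/x$ is decreasing.

**Lemma II.1.** Let $F,F_1,F_2$ be tail functions with $F_1\preceq F_2$.

(i) If $\mathcal I(F)<\infty$, then $F>0$, $-\log F(x)=o(x)$, and $\sum_n-\log F(nr)/n^2<\infty$ for every $r>0$.

(ii) If $\mathcal I(F_1)<\infty$, then $\mathcal I(F_2)<\infty$.

(iii) If $F_2>0$, then $\Lambda_n(F_1)\ge c\Lambda_n(F_2)$ for some $c>0$ and all $n$.

(iv) If $w$ is admissible, then $\Lambda_n(e^{-w})\ge c\,w(n)$ for some $c>0$ and all $n$.

*Proof.* (i) Use the monotonicity of $F$ on the intervals $[x,2x]$ and $[nr,(n+1)r]$.

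(ii) By (i), $Ce^{-ax}\le F_1(x)/2$ for large $x$. For these $x$ we get $F_2(ax)\ge F_1(x)/(2C)$.

(iii) For $k\ge1$ and $y\ge0$ we have $\log(e+y)\le(1+\log k)\log(e+y/k)$. Moreover,
$$xF_1(x)\le(2C/a)\max\{axF_2(ax),\,e^{-ax/2}\}.$$
Hence $G_{F_1}(x)\ge c\min\{G_{F_2}(ax),ax/2\}$ for some $c>0$. For $1/a\le x\le n$ this gives $G_{F_1}(x)/x\ge ca\min\{\Lambda_n(F_2)/n,1/2\}$. For $x<1/a$ we have $G_{F_1}(x)/x\ge a$. The claim follows because $\Lambda_n(F_2)/n\le G_{F_2}(1)<\infty$.

(iv) The function $xe^{-w(x)/2}$ is bounded, so the first inequality in the proof of (iii) gives $G_{e^{-w}}\ge cw$. Now use that $w(x)/x$ is decreasing. ∎

For a closed set $X\subset\mathbb C$, let $\mathbb H(X)$ be the bounded continuous functions on $X$ that are holomorphic in its interior. Put $\mathbb D_\eta:=\{|t|\le\eta,\ \operatorname{Im}t\ge0\}$. The letter $\mathbb S$ stands for either the *half-plane* $\{\operatorname{Im}t\ge0\}$ or the *strip* $\{0\le\operatorname{Im}t\le1/2\}$. The harmonic measure $\theta_\delta$ of $\partial\mathbb S\setminus[-\delta,\delta]$, and an associated constant $\kappa_\delta$, are

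$$\begin{aligned}\theta_\delta(t)&=\frac1\pi\arg\frac{\delta+t}{\delta-t},&\kappa_\delta&:=\pi\delta&&\text{(half-plane)},\\ \theta_\delta(t)&=\frac1\pi\arg\frac{\sinh\pi(\delta+t)}{\sinh\pi(\delta-t)},&\kappa_\delta&:=\tanh\pi\delta&&\text{(strip)}.\end{aligned}$$

The second formula follows from the first through the conformal map $t\mapsto\tanh\pi t$. In both cases

$$\theta_\delta(t)=\big(2/\kappa_\delta+o(1)\big)\operatorname{Im}t\qquad(t\to0).\tag{6}$$

We also need the two-constants theorem. If $h\in\mathbb H(\mathbb S)$ satisfies $|h|\le m_1$ on a boundary set of harmonic measure $\theta$, and $|h|\le m_0$ on the rest of the boundary, then $|h|\le m_1^{\theta}m_0^{1-\theta}$.

The next statement is a special case of Beurling's quasi-analyticity theorem [16, Section VII.B.5].

**Theorem II.2 (Beurling).** Let $R$ be a closed rectangle in the upper half-plane with base $[t_0,t_1]\subset\mathbb R$, and let $f$ be continuous on $[t_0,t_1]$. Let $F$ be a tail function with $\mathcal I(F)=\infty$. Suppose that, for some constant $C$ and every $x\ge0$, there is $f_x\in\mathbb H(R)$ with
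$$|f_x|\le Ce^x\ \text{ on }R,\qquad |f-f_x|\le C\sqrt{F(x)}\ \text{ on }[t_0,t_1].$$
If $f$ vanishes on a subinterval of positive length, then $f=0$.

**Corollary II.3.** Suppose that $F(x)=\mathbb P_\Psi(K>x)$ has $\mathcal I(F)=\infty$. Let $\xi$ be a vector and $h\in\mathbb H(\mathbb S)$. If $\langle e^{itK}\Psi,\xi\rangle=h(t)$ on an interval of positive length, then this holds for all real $t$.

*Proof.* Let $\nu:=\langle\Psi,1_{(\cdot)}(K)\xi\rangle$. Apply Theorem II.2, on arbitrarily wide rectangles of height $1/2$, with $f_x(t)=\int_{(-\infty,x]}e^{-it\lambda}d\nu(\lambda)-h(t)$. ∎

The following lemma turns a growth bound near $t=0$ into a bound on high frequencies.

**Lemma II.4.** Let $z,\eta>0$ and $y\in\mathbb R$. There is a continuous $g:\mathbb R\to[0,1]$ with $g\ge1-e^{-\eta^2z/2}$ on $[y+2\eta z,\infty)$ and with the following property. Let $\nu$ be a complex measure on $\mathbb R$ of total variation at most $2$. Suppose that $\int e^{-it\lambda}d\nu(\lambda)$ agrees on $[-\eta,\eta]$ with some $h\in\mathbb H(\mathbb D_\eta)$ satisfying $|h(t)|\le2e^{y\operatorname{Im}t}$. Then
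$$\Big|\int g\,d\nu\Big|\le4e^{-\eta^2z/2}.$$

*Proof.* Let $Z$ be a standard normal variable, $E:=y+\eta z$, and $g(\lambda):=\mathbb P(\lambda+\sqrt zZ>E)$. The lower bound on $g$ is the Gaussian tail bound. The last assertion is trivial if $\eta^2z<1$, so assume $\eta^2z\ge1$.

For $E'>E$, the entire function
$$k(t):=e^{-zt^2/2}\,\frac{e^{iE't}-e^{iEt}}{2\pi it}$$
satisfies $\int_{\mathbb R} k(t)e^{-it\lambda}dt=\mathbb P(E<\lambda+\sqrt zZ\le E')$. Integrate this identity against $\nu$. By Cauchy's theorem for $kh$, we may then replace the segment $[-\eta,\eta]$ by the upper semicircle.

At a point $t=p+iq$ of the semicircle we have $\eta q\ge q^2$, and hence
$$|k(t)h(t)|\le\frac2{\pi\eta}\,e^{-z(p^2-q^2)/2-\eta zq}\le\frac2{\pi\eta}\,e^{-\eta^2z/2}.$$
So the semicircle contributes at most $2e^{-\eta^2z/2}$. The two real half-lines contribute at most
$$\frac4\pi\int_\eta^\infty e^{-zp^2/2}\,\frac{dp}p\le\frac4{\pi\eta^2z}\,e^{-\eta^2z/2}.$$
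Letting $E'\to\infty$ completes the proof. ∎

**Lemma II.5.** Let $K$ be self-adjoint, let $\Omega$ be a unit vector with $K\Omega=0$, and write $B(t):=e^{itK}Be^{-itK}$. Let $w$ be admissible and $\eta>0$. Every unitary $u_0$ is a strong limit of unitaries $u$ which lie in the von Neumann algebra generated by $\{u_0(t):|t|\le\eta\}$ and satisfy $\mathbb P_{u\Omega}(K>x)=O(e^{-w(x)})$.

*Proof.* By Ingham's theorem [12], there are even probability densities $f_0$ with arbitrarily small support and $|\hat f_0(\lambda)|\le Ce^{-2w(|\lambda|)}$. (They are infinite convolutions of uniform densities.) For $f:=f_0*f_0$, both $\hat f$ and $\hat f'$ obey a bound of the same form.

Write $u_0=e^{iB}$, where $B$ is a bounded real Borel function of $u_0$. Put $B_f:=\int f(t)B(t)\,dt$ and $u:=e^{iB_f}$. As the support of $f$ shrinks, $u\to u_0$ strongly.

Let $P_j:=1_{[j,j+1)}(K)$ for $j\in\mathbb Z$. The bounded function $t\mapsto P_jB(t)P_k$ has its frequencies in $[j-k-1,j-k+1]$. Fix a smooth $\chi$ that is supported in $[-3,3]$ and equals $1$ on $[-2,2]$. Then $P_jB_fP_k$ does not change if $\hat f$ is multiplied by $\chi(\cdot-j+k)$. The inequality $\|\phi\|_1\le C(\|\hat\phi\|_2+\|\hat\phi'\|_2)$ therefore gives
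$$\|P_jB_fP_k\|\le C'e^{-2w(|j-k|)}.$$
Since $w$ is subadditive and $\sum_je^{-w(|j|)}<\infty$, the operator $B_f$ is bounded for the norm $\xi\mapsto\sum_je^{w(|j|)}\|P_j\xi\|$. Hence so is $u$. Thus $u\Omega$ has finite norm, which gives the claim. ∎

## III. The strong converse without an exponent

### A. One-shot bounds

For states $\rho,\sigma$ on $\mathcal M$, define the tail function
$$\gamma(x):=\sup\{\rho(T):\ T\in\mathcal M,\ 0\le T\le\mathbf 1,\ \sigma(T)\le e^{-x}\}.$$
Clearly $\gamma(x)\ge e^{-x}$. Testing only the first copy shows that $\gamma_n(r)\ge\gamma(nr)$.

The first lemma is a vector form of a lemma of Datta and Renner [5].

**Lemma III.1.** Let $\rho,\sigma$ be given by unit vectors $\Psi,\Omega$ in a Hilbert space on which $\mathcal M$ acts. For every $x\ge0$ there is $b\in\mathcal M'$ with
$$\|b\|\le e^{x/2},\qquad\|\Psi-b\Omega\|^2\le\gamma(x).$$
Conversely, every $b\in\mathcal M'$ satisfies $\sqrt{\gamma(x)}\le\|\Psi-b\Omega\|+\|b\|e^{-x/2}$.

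*Proof.* Let $\varphi$ be the positive part of $\rho-e^x\sigma$, and let $Q$ be its support. Then $0\le\varphi(\mathbf 1)=\rho(Q)-e^x\sigma(Q)$. So $\sigma(Q)\le e^{-x}$ and $\varphi(\mathbf 1)\le\gamma(x)$.

Let $(\pi,\xi)$ be the GNS representation of $\varphi$. Since $\rho\le e^x\sigma+\varphi$, the map
$$e^{x/2}a\Omega\oplus\pi(a)\xi\mapsto a\Psi,\qquad a\in\mathcal M,$$
is a contraction. Extend it by continuity, and by zero on the orthogonal complement of its domain. The resulting row operator $(C_1,C_2)$ intertwines $\mathrm{id}\oplus\pi$ with $\mathrm{id}$. Hence $b:=e^{x/2}C_1$ lies in $\mathcal M'$, and $\Psi-b\Omega=C_2\xi$.

For the converse, use $\|T^{1/2}\Psi\|\le\|\Psi-b\Omega\|+\|bT^{1/2}\Omega\|$. ∎

Suppose now that $\sigma$ is faithful. Take $\mathcal M$ in standard form, with conjugation $J$, and take $\Psi,\Omega$ in the natural cone. The relative modular operator $\Delta=\Delta_{\rho,\sigma}$ satisfies $\Delta^{1/2}a\Omega=Ja^*\Psi$ for $a\in\mathcal M$ [1]. Let $L$ be a random variable with the spectral distribution of $\log\Delta$ in $\Psi$, and put $F_L(x):=\mathbb P(L>x)$. Then $\mathbb Ee^{-L}\le1$ and $\mathbb EL=D(\rho\|\sigma)$. For $n$ copies, $L$ is replaced by a sum $L_1+\dots+L_n$ of independent copies.

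Bounds of the following kind are familiar from [13, 23]. We prove the version that we need.

**Lemma III.2.** If $\sigma$ is faithful and $x,s\ge0$, then
$$\mathbb P(L>x+s)-2e^{-s/2}\le\gamma(x)\le\mathbb P(L>x-s)+2e^{-s/2}.$$

*Proof.* Let $E:=1_{(e^y,\infty)}(\Delta)$ and $p:=\|E\Psi\|^2=\mathbb P(L>y)$. If $T$ is a test with $\sigma(T)\le e^{-x}$, then
$$\rho(T)=\langle E\Psi,JT\Psi\rangle+\langle\Delta^{1/2}(\mathbf 1-E)\Psi,T\Omega\rangle\le\sqrt{p\,\rho(T)}+e^{(y-x)/2}.$$
Next take $b$ from Lemma III.1, and put $a:=JbJ\in\mathcal M$. Then $\|\Psi-a\Omega\|^2\le\gamma(x)$ and $\|Ea\Omega\|\le e^{-y/2}\|a^*\Psi\|\le e^{(x-y)/2}$. Hence
$$p=\langle E\Psi,\Psi\rangle\le\sqrt{p\,\gamma(x)}+e^{(x-y)/2}.$$
Apply (5), with $y=x-s$ in the first estimate and $y=x+s$ in the second. ∎

**Corollary III.3.** (i) If $\sigma$ is faithful, then $\gamma\approx F_L$, and $D(\rho\|\sigma)<\infty$ if and only if $\gamma$ is integrable. Moreover, $\gamma_n(r)\to1$ for $0<r<D(\rho\|\sigma)$, and $\gamma_n(r)\to0$ for $r>D(\rho\|\sigma)$.

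(ii) If $\mathcal I(\gamma)<\infty$, then (2) holds, $\gamma_n(r)=e^{-o(n)}$ for every $r>0$, and $D^*_\alpha(\rho\|\sigma)=\infty$ for every $\alpha>1$.

*Proof.* Part (i) follows from Lemma III.2 and the law of large numbers. The first two claims in (ii) follow from Lemma II.1(i) and $\gamma_n(r)\ge\gamma(nr)$. Monotonicity of $D^*_\alpha$ under measurements [2, 14] gives
$$-\log\gamma(x)\ge\frac{\alpha-1}\alpha\big(x-D^*_\alpha(\rho\|\sigma)\big).$$
The left side is $o(x)$, so $D^*_\alpha(\rho\|\sigma)$ must be infinite. ∎

### B. The order of the decay

**Theorem III.4.** Let $\rho,\sigma$ be states on a von Neumann algebra that satisfy (1). Then
$$-\log\gamma_n(r)\asymp\Lambda_n(\gamma)\qquad\text{for every }r>D(\rho\|\sigma).$$
In particular, if $\gamma\preceq e^{-w}$ for an admissible $w$, then $\liminf_n-\log\gamma_n(r)/w(n)>0$ for these $r$.

*Proof.* Write $D:=D(\rho\|\sigma)$. Since $D<\infty$, we may compress to the support of $\sigma$ and assume that $\sigma$ is faithful.

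The sandwiched divergence is at most the Petz divergence $\frac1{\alpha-1}\log\mathbb Ee^{(\alpha-1)L}$ [2, 14]. So $\mathbb Ee^{sL}=\infty$ for all $s>0$. Consequently $F:=F_L$ is strictly positive, and $\lambda_n:=\Lambda_n(F)/n\to0$. On the other hand, $xF(x)\to0$ because $D<\infty$. Hence $G_F(x)\to\infty$, and so $n\lambda_n\to\infty$. By Lemma II.1(iii), $\Lambda_n(\gamma)\asymp n\lambda_n$.

*Upper bound on $\gamma_n(r)$.* We use the truncation method of Fuk and Nagaev [22]. The definition of $\lambda_n$ gives, for large $n$,
$$xF(x)\le2e^{-\lambda_nx}\qquad\text{for }2/\lambda_n\le x\le n.\tag{7}$$
Put $s:=\lambda_n/2$ and $Y:=\min\{L,n\}$, and let $L_\pm$ be the positive and negative parts of $L$. Then
$$\frac{\mathbb Ee^{sY}-1}s=\frac{\mathbb Ee^{-sL_-}-1}s+\int_0^ne^{sx}F(x)\,dx.$$
The first term tends to $-\mathbb EL_-$. Fix $N\ge2$. By dominated convergence, the part of the integral over $x\le N/\lambda_n$ tends to $\mathbb EL_+$. By (7), the remaining part is at most $2e^{-N/2}$. Since $N$ is arbitrary, the whole expression tends to $D$.

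Let $\varepsilon:=(r-D)/3$. For large $n$ we thus have $\mathbb Ee^{sY}\le e^{s(D+\varepsilon)}$. Markov's inequality gives
$$\mathbb P\big(L_1+\dots+L_n>n(D+2\varepsilon)\big)\le nF(n)+e^{-ns\varepsilon}.$$
By (7) and Lemma III.2 for $n$ copies,
$$\gamma_n(r)\le2e^{-n\lambda_n}+e^{-\varepsilon n\lambda_n/2}+2e^{-\varepsilon n/2}.$$
Hence $-\log\gamma_n(r)\ge c\,n\lambda_n$ for large $n$.

*Lower bound on $\gamma_n(r)$.* Choose $x=x_n\in[1,n]$ with $nG_\gamma(x)/x\le2\Lambda_n(\gamma)$. Then $x_n\to\infty$, because $G_\gamma\ge1$ and $\Lambda_n(\gamma)=o(n)$. Choose a test $T$ with $\sigma(T)\le e^{-x}$ and $\rho(T)\ge\gamma(x)/2$. Put
$$m:=\lfloor x/(2r+1)\rfloor,\qquad k:=\lceil2rn/x\rceil\le(2r+1)n/x,\qquad S:=\mathbf 1-(\mathbf 1-T)^{\otimes m}.$$
Then $\sigma^{\otimes m}(S)\le xe^{-x}\le e^{-x/2}$. For large $n$,
$$\rho^{\otimes m}(S)\ge\tfrac12\min\{1,m\rho(T)\}\ge c\,e^{-G_\gamma(x)},$$
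with $c\in(0,1)$ depending only on $r$. Since $km\le n$, the test $S^{\otimes k}$ can be performed on $n$ copies, and its type II error is at most $e^{-nr}$. Therefore
$$-\log\gamma_n(r)\le k\big(G_\gamma(x)-\log c\big)\le C\Lambda_n(\gamma).$$

The last assertion of the theorem follows from Lemma II.1(iii) and (iv). ∎

### C. Comparison with a spectral distribution

In the next two propositions, $\rho,\sigma$ are given by unit vectors $\Psi,\Omega$. The operator $K$ is self-adjoint and need not be affiliated with $\mathcal M$, and $\mu\ge0$ is a constant.

**Proposition III.5.** Suppose that for every $b\in\mathcal M'$ there is $h_b\in\mathbb H(\mathbb S)$ with $|h_b|\le e^{\mu/2}\|b\|$ and
$$h_b(t)=\langle e^{itK}\Psi,b\Omega\rangle,\qquad t\in[-\delta,\delta].$$
Then for every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, $\delta$ and $\mathbb S$, such that
$$\gamma(x)\ge\mathbb P_\Psi\big(\kappa_\delta K>(1+\varepsilon)(x+\mu)\big)-9e^{-cx},\qquad x>0.$$

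*Proof.* Take $b$ from Lemma III.1, and put $z:=x+\mu$. Since $\|b\Omega\|\le2$, we have $|h_b|\le2$ on $[-\delta,\delta]$. The two-constants theorem gives $|h_b|\le2e^{z\theta_\delta/2}$.

By (6), we can choose $\eta<\min\{\delta,1/2,\varepsilon/(4\kappa_\delta)\}$ such that $\theta_\delta(t)\le(2+\varepsilon)\operatorname{Im}t/\kappa_\delta$ on $\mathbb D_\eta$. Apply Lemma II.4 with $y:=(1+\varepsilon/2)z/\kappa_\delta$ and $\nu:=\langle\Psi,1_{(\cdot)}(K)b\Omega\rangle$. For $p:=\langle g(K)\Psi,\Psi\rangle$ we obtain
$$p\le\|g(K)\Psi\|\,\|\Psi-b\Omega\|+|\langle g(K)\Psi,b\Omega\rangle|\le\sqrt{p\,\gamma(x)}+4e^{-\eta^2z/2}.$$
By (5), $p\le\gamma(x)+8e^{-\eta^2z/2}$. Since $y+2\eta z\le(1+\varepsilon)z/\kappa_\delta$, the probability in the statement is at most $p+e^{-\eta^2z/2}$. ∎

**Proposition III.6.** Suppose that $t\mapsto e^{itK}\Psi$ extends to a bounded continuous function $\Psi(t)$ on $\mathbb S$ that is holomorphic in the interior. Let $\vartheta$ be a function on $\mathbb S$ with $\vartheta(t)=(2/\kappa+o(1))\operatorname{Im}t$ as $t\to0$, where $\kappa>0$. Suppose that
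$$|\langle T\Psi,\Psi(t)\rangle|\le e^{-z\vartheta(t)/2},\qquad t\in\mathbb S,$$
whenever $z>0$ and $T\in\mathcal M$ is a test with $\sigma(T)\le e^{-z-\mu}$. Then for every $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$ and $\vartheta$, such that
$$\gamma(z+\mu)\le\mathbb P_\Psi\big(\kappa K>(1-\varepsilon)z\big)+9e^{-cz},\qquad z>0.$$

*Proof.* Choose $\eta<\min\{1/2,\varepsilon/(4\kappa)\}$ such that $\vartheta(t)\ge(2-\varepsilon)\operatorname{Im}t/\kappa$ on $\mathbb D_\eta$. Apply Lemma II.4 with $y:=-(1-\varepsilon/2)z/\kappa$ and $\nu:=\langle T\Psi,1_{(\cdot)}(-K)\Psi\rangle$. For $q:=1-\langle\Psi,g(-K)\Psi\rangle$ we obtain
$$\rho(T)\le|\langle T\Psi,(\mathbf 1-g(-K))\Psi\rangle|+|\langle T\Psi,g(-K)\Psi\rangle|\le\sqrt{\rho(T)\,q}+4e^{-\eta^2z/2}.$$
Since $y+2\eta z\le-(1-\varepsilon)z/\kappa$, we have $q\le\mathbb P_\Psi(\kappa K>(1-\varepsilon)z)+e^{-\eta^2z/2}$. Now use (5). ∎

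## IV. Local excitations of quantum fields

A *region* is a nonempty bounded open subset of Minkowski space $\mathbb R^{1+d}$, $d\ge1$. We consider von Neumann algebras $\mathcal A(O)$ on a Hilbert space $\mathcal H$, indexed by regions, with the following standard properties [9].

- **(A1)** The map $O\mapsto\mathcal A(O)$ is increasing, and the algebras of spacelike separated regions commute.
- **(A2)** The translations $U(a)=e^{i(a^0H-\vec a\cdot\vec P)}$ satisfy $U(a)\mathcal A(O)U(a)^*=\mathcal A(O+a)$ and $H\ge|\vec P|$. The kernel of $H$ is spanned by a unit vector $\Omega$, the vacuum.
- **(A3)** The vector $\Omega$ is cyclic, and hence by (A1) separating, for every $\mathcal A(O)$. This is the Reeh–Schlieder property [25].

The theory is *additive* if $\mathcal A(O)$ is generated by the algebras $\mathcal A(O_i)$ whenever $O=\bigcup_iO_i$. It is *nontrivial* if $\dim\mathcal H>1$. We write $A(a):=U(a)AU(a)^*$. Throughout this section (A1)–(A3) are assumed, and the tests are taken from $\mathcal M=\mathcal A(O)$.

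### A. Unique continuation

**Theorem IV.1.** Let the theory be additive, and let $O$ be a connected region. Let $\sigma$ be the state on $\mathcal A(O)$ given by a unit vector $\Phi$ in the domain of $e^{sH}$ for some $s>0$, for instance the vacuum. Let $\rho\ne\sigma$ be a state on $\mathcal A(O)$ that agrees with $\sigma$ on $\mathcal A(O_1)$ for some region $O_1\subseteq O$.

Then $\mathcal I(\gamma)<\infty$. In particular, (2) holds, and $D^*_\alpha(\rho\|\sigma)=\infty$ for every $\alpha>1$.

*Proof.* We assume $\mathcal I(\gamma)=\infty$ and show that $\varphi:=\rho-\sigma$ vanishes.

Since $\mathcal A(O)$ has a separating vector, $\rho$ is given by a unit vector $\Psi\in\mathcal H$. Take $b_x\in\mathcal A(O)'$ from Lemma III.1 for the pair $\Psi,\Phi$, and put $\xi_x:=b_x^*\Psi-\Phi$. Then
$$\|\xi_x\|\le2e^{x/2},\qquad|\varphi(B)-\langle\xi_x,B\Phi\rangle|\le\|B\|\sqrt{\gamma(x)},\qquad B\in\mathcal A(O).\tag{8}$$

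Fix $p\in O_1$, and let $V_\epsilon$ be the open Euclidean ball of radius $\epsilon$ around $0$. We consider only those $\epsilon$ for which $\overline{V_\epsilon}+p\subset O_1$. Let $X_\epsilon$ be the connected component of $p$ in the open set $\{a:\overline{V_\epsilon}+a\subset O\}$. Since $O$ is path connected, the sets $V_\epsilon+a$ with $a\in X_\epsilon$ cover $O$ as $\epsilon$ varies.

Fix $A_j\in\mathcal A(V_{\epsilon_j})$ for $j=1,\dots,k$. On the connected open set $X:=X_{\epsilon_1}\times\dots\times X_{\epsilon_k}$, define
$$B(\mathbf a):=A_1(a_1)\cdots A_k(a_k),\qquad f(\mathbf a):=\varphi(B(\mathbf a)).$$
The function $f$ is continuous, and it vanishes near $(p,\dots,p)$.

Let $\mathbf v=(0,\dots,0,v,\dots,v)$, where $v$ is a future-directed timelike vector that first appears in position $j$. Then
$$B(\mathbf a+t\mathbf v)\Phi=A_1(a_1)\cdots A_{j-1}(a_{j-1})\,U(tv)\,A_j(a_j)\cdots A_k(a_k)\,U(-tv)\Phi.$$
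The generator of $U(tv)$ commutes with $H$ and lies between $0$ and $2v^0H$. So the right side extends to a bounded continuous function on $0\le\operatorname{Im}t\le s/(2v^0)$ that is holomorphic in the interior. By (8), Theorem II.2 applies to $f$ on every compact segment in $X$ parallel to $\mathbf v$. If $f$ vanishes on a subinterval of such a segment, it vanishes on the whole segment.

The vectors $\mathbf v$ of this form span $(\mathbb R^{1+d})^k$, so we may choose a basis among them. Consider an open parallelepiped in $X$ with edges parallel to this basis. If $f$ vanishes on a nonempty open subset of it, we can extend the zero set in one basis direction after another, and $f$ vanishes on the whole parallelepiped. Hence the interior of the zero set of $f$ is closed in $X$. It is also nonempty, so $f=0$.

The products $B(\mathbf a)$, for all choices of $k$, $\epsilon_j$ and $A_j$, span a unital $*$-algebra. By additivity, this algebra is $\sigma$-weakly dense in $\mathcal A(O)$. Thus $\varphi=0$, contrary to assumption. The remaining assertions follow from Corollary III.3(ii). ∎

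For example, let $\rho=\sum_i\sigma(A_i^*\,\cdot\,A_i)$ be the result of a channel with Kraus operators in $\mathcal A(O_0)$. If $O$ contains a region spacelike to $O_0$, then the theorem applies as soon as the channel changes the state on $\mathcal A(O)$ at all.

### B. The energy distribution

For the rest of this section $\sigma$ is the vacuum. Let $O_0$ and $O$ be regions with $\overline{O_0}\subset O$. Choose $\delta,\ell>0$ such that

- $O_0+(t,\vec0)\subseteq O$ for $|t|\le\delta$;
- $O_0+(a^0,a^1,0,\dots,0)$ is spacelike to $O$ whenever $a^1\ge\ell+|a^0|$.

For concentric double cones of radii $R_0<R$, one can take $\delta=R-R_0$ and $\ell=R+R_0$. Additivity is not needed in the next theorem.

**Theorem IV.2.** Let $\rho$ be given by a unit vector $\Psi=A\Omega$ with $A\in\mathcal A(O_0)$. Put $\mu:=2\log\|A\|$ and $F_\Psi(x):=\mathbb P_\Psi(H>x)$.

(i) For every $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$, $\delta$ and $\ell$, such that for all $x>0$,
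$$\gamma(x)\ge F_\Psi\Big(\frac{(1+\varepsilon)(x+\mu)}{\pi\delta}\Big)-9e^{-cx},\qquad\gamma(x+\mu)\le F_\Psi\Big(\frac{(1-\varepsilon)x}{2\pi\ell}\Big)+9e^{-cx}.$$
In particular, $\gamma\approx F_\Psi$.

(ii) If $\Psi\notin\mathbb C\Omega$, then $\mathcal I(F_\Psi)<\infty$ and $\mathcal I(\gamma)<\infty$.

(iii) If $\Psi\notin\mathbb C\Omega$ and $\Psi$ has finite mean energy, then (1) holds, and $-\log\gamma_n(r)\asymp\Lambda_n(F_\Psi)$ for every $r>D(\rho\|\sigma)$.

*Proof.* (i) If $b\in\mathcal A(O)'$ and $|t|\le\delta$, then $b$ commutes with $e^{itH}A^*e^{-itH}$. Hence
$$\langle e^{itH}\Psi,b\Omega\rangle=\langle b^*\Omega,e^{itH}A^*\Omega\rangle.\tag{9}$$
The right side extends holomorphically to the upper half-plane, where it is bounded by $\|A\|\|b\|$. Proposition III.5 gives the first inequality.

For the second, let $T\in\mathcal A(O)$ be a test with $\sigma(T)\le e^{-x-\mu}$, and let $\operatorname{Im}t>0$. In the $(a^0,a^1)$-plane use the coordinates $a^\pm:=a^0\pm a^1$. Then $U(a)=e^{i(a^+P_-+a^-P_+)}$, where $P_\pm:=(H\pm P_1)/2\ge0$. Write
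$$t-\ell=r_1e^{i\phi_1},\qquad-(t+\ell)=r_2e^{-i\phi_2},\qquad r_1,r_2>0,\quad\phi_1,\phi_2\in(0,\pi),$$
and let $\phi:=\max\{\phi_1,\phi_2\}$. On the strip $0\le\operatorname{Im}\zeta\le\pi/\phi$, the functions
$$a^+(\zeta):=\ell+r_1e^{\phi_1\zeta},\qquad a^-(\zeta):=-\ell-r_2e^{-\phi_2\zeta}$$
have non-negative imaginary parts. So $f(\zeta):=\langle T\Psi,U(a(\zeta))\Psi\rangle$ is continuous on this strip, holomorphic in its interior, and bounded by $1$.

For real $\zeta$ we have $a^1\ge\ell+|a^0|$, so $A(a(\zeta))$ commutes with $T$. Thus $|f(\zeta)|\le\|A\|\,\|T\Omega\|\le e^{-x/2}$. Since $a^+(i)=a^-(i)=t$, the three lines theorem gives
$$|\langle T\Psi,e^{itH}\Psi\rangle|\le e^{-x\vartheta(t)/2},\qquad\vartheta(t):=1-\frac\phi\pi=\frac1\pi\arctan\frac{\operatorname{Im}t}{\ell+|\operatorname{Re}t|}.$$
Now apply Proposition III.6 with $\kappa=2\pi\ell$.

(ii) Suppose that $\mathcal I(F_\Psi)=\infty$. By Corollary II.3, (9) then holds for all real $t$. Its left side has a bounded holomorphic extension to the lower half-plane, and its right side has one to the upper half-plane. By Liouville's theorem, both sides are constant. Since $\mathcal A(O)'\Omega$ is dense, $e^{itH}\Psi=\Psi$ for all $t$, so $\Psi\in\mathbb C\Omega$. This contradiction shows that $\mathcal I(F_\Psi)<\infty$. Lemma II.1(ii) then gives $\mathcal I(\gamma)<\infty$.

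(iii) Since $F_\Psi$ is integrable, so is $\gamma$. Thus (1) follows from (ii) and Corollary III.3. Apply Theorem III.4 and Lemma II.1(iii). ∎

**Remark IV.3.** Part (iii) is formula (3). If $F_\Psi(x)$ is of order $x^{-p}$ with $p>1$, then $\gamma_n(r)$ lies between two negative powers of $n$. If $-\log F_\Psi(x)$ is of order $x^p$ with $0<p<1$, then $-\log\gamma_n(r)\asymp n^p$.

### C. Sharpness of the threshold

**Theorem IV.4.** Let the theory be nontrivial, let $O_0,O$ be regions with $\overline{O_0}\subset O$, and let $w$ be admissible. There is a unitary $u\in\mathcal A(O_0)$ such that the state $\rho$ given by $u\Omega$ satisfies $0<D(\rho\|\sigma)<\infty$ on $\mathcal A(O)$, and
$$\liminf_{n\to\infty}\frac{-\log\gamma_n(r)}{w(n)}>0\qquad\text{for every }r>D(\rho\|\sigma).$$

*Proof.* Choose a region whose closure lies in $O_0$. By (A3), its algebra contains a unitary $u_0$ with $u_0\Omega\notin\mathbb C\Omega$. Apply Lemma II.5 with $K=H$ and a small $\eta$. This gives a unitary $u\in\mathcal A(O_0)$ with $u\Omega\notin\mathbb C\Omega$ and $F_{u\Omega}\preceq e^{-w}$. In particular, $u\Omega$ has finite mean energy.

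By Theorem IV.2, (1) holds and $\gamma\preceq e^{-w}$. Condition (1) forces $\rho\ne\sigma$, so $D(\rho\|\sigma)>0$. Theorem III.4 completes the proof. ∎

**Corollary IV.5.** Let the theory be additive and nontrivial, let $O$ be a connected region, and let $w\ge0$ be increasing and concave on $[0,\infty)$. The following are equivalent.

(a) There is a state $\rho\ne\sigma$ on $\mathcal A(O)$ that agrees with the vacuum on some subregion and satisfies $\gamma_n(r)\le e^{-cw(n)}$ for some $r,c>0$ and all large $n$.

(b) $\sum_nw(n)/n^2<\infty$.

*Proof.* Theorem IV.1 shows that (a) implies (b). For the converse, choose spacelike separated regions $O_0,O_1$ with closures in $O$, and apply Theorem IV.4 to $w(x)+\sqrt x$. The resulting state agrees with the vacuum on $\mathcal A(O_1)$. ∎

By (A3), every unit vector $\Psi$ can be approximated by acting on the vacuum outside $O$. The best error at a given cost $N$ is
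$$\mathrm{err}_\Psi(N):=\inf\{\|\Psi-b\Omega\|:\ b\in\mathcal A(O)',\ \|b\|\le N\}.$$
A lower bound on the cost in terms of the mean modular energy was given in [3]. The next result describes how the cost depends on the accuracy.

**Corollary IV.6.** Suppose that the state given by $\Psi$ and the vacuum satisfy the assumptions of Theorem IV.1 or of Theorem IV.2(ii). Then
$$\int_e^\infty\frac{-\log\mathrm{err}_\Psi(N)}{N\log^2N}\,dN<\infty.$$
In particular, $\mathrm{err}_\Psi(N)=N^{-o(1)}$. On the other hand, the vectors constructed in Theorem IV.4 satisfy $\mathrm{err}_\Psi(N)\le Ce^{-cw(\log N)}$ for some $C,c>0$ and all $N\ge1$.

*Proof.* Put $F(x):=\mathrm{err}_\Psi(e^x)^2$. Lemma III.1 gives $F(x)\le\gamma(2x)$ and $\gamma(x)\le2F(x/4)+2e^{-x/2}$, so $F\approx\gamma$. The first two claims follow from Lemma II.1(ii) and (i). The last follows from $\gamma\preceq e^{-w}$, since $w(ax)\ge aw(x)$ for $a\le1$ and $w$ grows at most linearly. ∎

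## V. Sufficiency in finite time

Let $\rho,\sigma$ be faithful states on a von Neumann algebra $\mathcal N$, and let $c_t:=[D\rho:D\sigma]_t$ be their Connes cocycle. For density operators, $c_t=\rho^{it}\sigma^{-it}$. A unital von Neumann subalgebra $\mathcal M\subseteq\mathcal N$ is *sufficient* if it contains $c_t$ for all real $t$. By Petz's theorem [24], this holds if and only if a single channel recovers both states from their restrictions to $\mathcal M$.

In this section $\gamma$ and $\gamma_n$ refer to tests from $\mathcal M$, while $L$ refers to the pair of states on $\mathcal N$. We write $D_{\mathcal M}$ and $D_{\mathcal N}$ for the two relative entropies.

**Theorem V.1.** Suppose that $c_t\in\mathcal M$ for $|t|\le\tau$, where $\tau>0$.

(i) $D_{\mathcal M}\ge\tanh(\pi\tau)\,D_{\mathcal N}$.

(ii) Either $\mathcal M$ is sufficient, or $\mathcal I(\gamma)<\infty$. In particular, $\mathcal M$ is sufficient if the series in (2) diverges for some $r$, or if $D^*_\alpha(\rho|_{\mathcal M}\|\sigma|_{\mathcal M})<\infty$ for some $\alpha>1$.

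*Proof.* Take $\mathcal N$ in standard form, with $\Psi,\Omega$ in the natural cone, and put $K:=-\log\Delta_{\sigma,\rho}$. Since $K=J(\log\Delta_{\rho,\sigma})J$, its distribution in $\Psi$ is that of $L$. The identities
$$c_t=\Delta_{\rho,\sigma}^{it}\Delta_{\sigma,\sigma}^{-it}=\Delta_{\rho,\rho}^{it}\Delta_{\sigma,\rho}^{-it}$$
give, for $b\in\mathcal M'$ and real $t$,
$$\langle e^{itK}\Psi,b\Omega\rangle=\langle\Psi,c_{-t}\,b\,\Omega\rangle,\qquad h_b(t):=\langle b^*\Psi,\Delta_{\rho,\sigma}^{-it}\Omega\rangle=\langle\Psi,b\,c_{-t}\,\Omega\rangle.\tag{10}$$
These two functions agree for $|t|\le\tau$. Since $\Delta_{\rho,\sigma}^{1/2}\Omega=\Psi$, the function $h_b$ extends holomorphically to the strip, where it is bounded by $\|b\|$. Proposition III.5 yields
$$\gamma(x)\ge\mathbb P\big(\tanh(\pi\tau)\,L>(1+\varepsilon)x\big)-9e^{-cx},\tag{11}$$
with $c$ depending only on $\varepsilon$ and $\tau$.

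(i) The cocycle of the $n$-fold tensor powers is $c_t^{\otimes n}$. So (11) holds for $n$ copies with the same $c$. By the law of large numbers, $\gamma_n(r)\to1$ whenever $0<(1+\varepsilon)r<\tanh(\pi\tau)D_{\mathcal N}$. Corollary III.3(i) then gives $r\le D_{\mathcal M}$. Since $\varepsilon$ is arbitrary, (i) follows.

(ii) Suppose that $\mathcal I(\gamma)=\infty$. By (11), $F_L\preceq\gamma$, so $\mathcal I(F_L)=\infty$ by Lemma II.1(ii). By Corollary II.3, the two functions in (10) agree on all of $\mathbb R$. That is, $\langle\Psi,[c_t,b]\Omega\rangle=0$ for all real $t$ and all $b\in\mathcal M'$.

Replace $b$ by $b_1^*bb_2$, where $b_1,b_2\in\mathcal N'\subseteq\mathcal M'$. Since $c_t\in\mathcal N$, we obtain $\langle b_1\Psi,[c_t,b]\,b_2\Omega\rangle=0$. Both $\mathcal N'\Psi$ and $\mathcal N'\Omega$ are dense, by faithfulness. Hence $c_t\in\mathcal M''=\mathcal M$ for all $t$. The last sentence of (ii) follows from Corollary III.3(ii). ∎

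A single family of examples shows that neither part can be improved.

**Theorem V.2.** Let $\tau,\varepsilon>0$, and let $w$ be admissible. There are injective density operators $\rho,\sigma$ on a separable Hilbert space $\mathcal K$, and a subalgebra $\mathcal M$ of $\mathcal N=\mathcal B(\mathcal K)$, with the following properties.

(a) $\mathcal M$ contains $\rho^{it}\sigma^{-it}$ for $|t|\le\tau$, but it is not sufficient.

(b) $0<D_{\mathcal N}<\infty$ and $D_{\mathcal M}\le(\tanh(\pi\tau)+\varepsilon)D_{\mathcal N}$.

(c) $\liminf_n-\log\gamma_n(r)/w(n)>0$ for every $r>D_{\mathcal M}$.

*Proof.* Fix $\eta>0$ and $R>\tau':=\tau+2\eta$. Let $\mathcal K$ be the symmetric Fock space over $\ell^2(\{1,2,\dots\})$, and put
$$H:=\sum_{k\ge1}\frac{\pi k}R\,a_k^*a_k,\qquad\sigma:=\frac{e^{-H}}{\operatorname{Tr}e^{-H}}.$$
For a smooth real function $f$ on the circle $\mathbb R/2R\mathbb Z$, let $W(f)$ be the Weyl operator of the vector $(\sqrt k\,\hat f_k)_{k\ge1}$. The symplectic form of two such vectors is a constant multiple of $\int f_1f_2'$. So Weyl operators of functions with disjoint supports commute. Moreover, $e^{itH}W(f)e^{-itH}=W(f(\cdot+t))$. Let $\mathcal W(s)$ be the von Neumann algebra generated by the $W(f)$ with $\operatorname{supp}f\subset(-s,s)$, and put $\mathcal M:=\mathcal W(\tau+\eta)$.

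Let $\mathcal N$ act by left multiplication on the Hilbert–Schmidt operators. Put $\Omega:=\sigma^{1/2}$, and define $K$ by $e^{itK}X:=e^{itH}Xe^{-itH}$. Choose $f\ne0$ supported in $(-\eta/2,\eta/2)$. Then $W(f)$ is a nonzero displacement, so it does not commute with $\sigma$. Lemma II.5, applied to $u_0=W(f)$, gives a unitary $u\in\mathcal W(\eta)$ such that $\rho:=u\sigma u^*\ne\sigma$ and such that $\Psi:=u\Omega$ satisfies $\mathbb P_\Psi(K>x)=O(e^{-w(x)})$.

We have $\langle\Psi,e^{itK}\Psi\rangle=\operatorname{Tr}\rho^{1+it}\sigma^{-it}=\mathbb Ee^{itL}$. Hence the distribution of $K$ in $\Psi$ is that of $L$. It follows that $F_L\preceq e^{-w}$ and $0<D_{\mathcal N}<\infty$. Writing $u(t):=e^{itH}ue^{-itH}$, we have $\rho^{it}\sigma^{-it}=u\,u(-t)^*$, which lies in $\mathcal M$ for $|t|\le\tau$.

The function $\Psi(t):=\sigma^{-it}u\,\sigma^{1/2+it}$ extends $e^{itK}\Psi$ to the strip, and $\|\Psi(t)\|\le1$. For real $p$,
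$$\Psi(p)=u(p)\,\sigma^{1/2},\qquad\Psi(p+i/2)=\sigma^{1/2}u(p).$$
If $\tau'\le|p|\le R$, then $u(p)$ commutes with $\mathcal M$. So every test $T\in\mathcal M$ satisfies $\|T\Psi(t)\|\le\sqrt{\sigma(T)}$ on these two real intervals and on the whole upper edge of the strip. The harmonic measure of this boundary set is
$$\vartheta(t)=\theta_{\tau'}(t)-\theta_R(t)+2\operatorname{Im}t.$$
By the two-constants theorem and (6), Proposition III.6 applies with $\mu=0$ and
$$1/\kappa=\coth(\pi\tau')-\coth(\pi R)+1>1.$$

The same argument, with the same $\vartheta$, applies to every tensor power. By the law of large numbers, $\gamma_n(r)\to0$ for every $r>\kappa D_{\mathcal N}$. Corollary III.3(i) gives $D_{\mathcal M}\le\kappa D_{\mathcal N}$.

As $\eta\to0$ and $R\to\infty$, we have $\kappa\to\tanh(\pi\tau)$, which proves (b). If $\mathcal M$ were sufficient, Theorem V.1(i) with $\tau\to\infty$ would give $D_{\mathcal M}\ge D_{\mathcal N}$. This is impossible because $\kappa<1$, so (a) holds.

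By Theorem V.1(ii), the restrictions of $\rho$ and $\sigma$ to $\mathcal M$ therefore satisfy (1). Lemma III.2 on $\mathcal N$ gives $\gamma\preceq F_L\preceq e^{-w}$. Now (c) follows from Theorem III.4. ∎

## VI. Conclusion

Every non-vacuum state of finite energy that is created by a bounded operator in the interior of the observed region satisfies (1). For these states the sandwiched Rényi divergences of order $\alpha>1$ carry no quantitative information, and the tail of the energy distribution takes over their role in the strong converse. The series (2) marks the exact boundary, among increasing concave speeds, in two problems. It decides when a state can agree with the vacuum in only part of a connected region, and when a subalgebra can contain the Connes cocycle for only a finite time.

Several questions remain. Theorems III.4 and IV.2 determine $\log\gamma_n(r)$ only up to constant factors, and we have not identified how these factors depend on $r$ and on the region. Theorem IV.4 gives a lower bound on the speed, and we do not know whether every admissible speed is attained, up to constants, in every theory. Finally, in finite dimension the hypothesis of Theorem V.1 already implies sufficiency. A version of (4) in which the cocycle is only close to $\mathcal M$ would also have content for lattice systems.
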